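# Loss-Based Variational Prediction in Polynomial Time for Univariate Gaussian Location Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss-based variational prediction is justified by results about the global optimum of a variational criterion, yet it is computed by local search. We close this gap for the continuous ranked probability score and univariate mixtures of $K$ equally weighted Gaussians with known common variance, a class whose likelihood can have arbitrarily poor local maxima. For every data set, and at every approximate second-order stationary point of the Gaussian mean-field criterion, the Kolmogorov distance between the predictive and the empirical distribution is at most $CK^7$ times the smallest distance in the class, plus a remainder. The remainder grows polynomially with $K$ and the first absolute sample moment. It decays as a power of the optimization tolerance and of $1/(wn)$, where $w$ is the learning rate and $n$ the sample size. No separation of the components is needed, and perturbed stochastic gradient ascent reaches such a point from any starting value in polynomially many iterations. A second bound allows the benchmark to have any compactly supported mixing distribution; its factor is polylogarithmic in $K$, at the cost of adding $1/K$ to the benchmark error. For correctly specified, stationary and ergodic linear regressions with errors in the class, the predictives at all local optima merge with the exact Gibbs predictive.

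**Keywords:** Loss-based Bayesian forecasting; variational inference; proper scoring rules; Gaussian mixtures; nonconvex optimization; total positivity

## 1. Introduction

In loss-based Bayesian prediction, beliefs about a class of predictive models are updated with the scoring rule by which the forecasts will be judged (Bissiri et al., 2016; Loaiza-Maya et al., 2021). The resulting Gibbs posterior is hard to sample when the class is large. Frazier et al. (2021) therefore approximate it variationally, and show that the associated *Gibbs variational predictive* (GVP) merges with the exact Gibbs predictive. Like the risk bounds of Alquier et al. (2016), their theory concerns a global optimum of the variational criterion. Their forecasts are computed by stochastic gradient ascent.

For mixtures, one of the main examples in that work, the distinction matters. Answering a question of Srebro (2007), Jin et al. (2016) showed that the expected log score of an equally weighted, unit-variance Gaussian mixture can have arbitrarily poor local maxima. This happens with three components on the real line and a correctly specified model. They also constructed $K$-component examples in which randomly initialized gradient ascent succeeds with probability at most $e^{-cK}$.

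We show that the choice of scoring rule can remove this difficulty, with polynomial bounds. We keep the univariate model of Jin et al. (2016) and update with the continuous ranked probability score (CRPS). Every approximate local optimum of the mean-field criterion then satisfies an oracle inequality in Kolmogorov distance. Its multiplicative factor is polynomial in $K$ and does not depend on the spacing or the range of the components. Its remainder is a power of the optimization tolerance and of $1/(wn)$, with an exponent that does not depend on $K$. The inequality is deterministic, so it holds under dependence and misspecification. It implies that a perturbed form of the stochastic gradient algorithm attains this accuracy in polynomial time from an arbitrary starting value.

Earlier global results for local search in Gaussian mixtures fall into three groups. For two symmetric components, see Xu et al. (2016) and Daskalakis et al. (2017) on the likelihood, and Alon et al. (2021) on the maximum mean discrepancy. For many components, Zhou et al. (2025) prove polynomial-time convergence of gradient EM in any dimension, assuming a well-separated true mixture, an overfitted model and a random start. Without separation, a recent preprint (arXiv:2612.34252) shows that freeing the weights removes the suboptimal local maxima of the correctly specified univariate population likelihood, and Logarajah et al. (2026) use total positivity to study an overparameterized maximum mean discrepancy with free weights.

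Zhang (2023) proposed fitting mixtures by gradient descent on the Cramér distance, which is the divergence of the CRPS, and noted the lack of global guarantees for such losses. Univariate location mixtures can be estimated in polynomial time by other means, such as moment methods (Wu and Yang, 2020). Our contribution concerns local search itself. We know of no earlier polynomial guarantee for it that covers arbitrarily many unseparated components, arbitrary starting values and arbitrary data.

Section 2 sets out the model and the variational criterion. Section 3 gives the oracle inequalities and the running-time bound, and Section 4 illustrates them with two small examples. Section 5 treats regression and time series, and Section 6 concludes. All proofs are in Appendix A.

## 2. Setup and Loss-Based Updating

### 2.1 Preliminaries and Notation

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We identify a distribution with its distribution function, so that $\|F-G\|_\infty$ is the Kolmogorov distance. Throughout, $C$ and $c$ are positive absolute constants whose values may change between occurrences.

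After rescaling by the known component standard deviation, the predictive class is

$$
F_\theta(y)=\frac1K\sum_{k=1}^K\Phi(y-\theta_k),\qquad \theta\in\mathbb R^K .
$$

The positively oriented CRPS of a forecast $P$ is $-\int\{P(z)-\mathbb 1(z\ge y)\}^2\,dz$ (Gneiting and Raftery, 2007). It has a closed form for Gaussian mixtures (Grimit et al., 2006). If $F$ is the empirical distribution of $y_1,\dots,y_n$, the total score is $S_n(\theta)=-n\,\mathcal C_F(\theta)+\text{const}$, where

$$
\mathcal C_F(\theta)=\int\{F_\theta(z)-F(z)\}^2\,dz .
$$

Theorems 1 and 2 hold for every distribution $F$ for which $\mu_F:=1+\int|y|\,dF(y)$ is finite.

### 2.2 The Gibbs Posterior and Its Variational Approximation

Take the prior $\Pi=N(0,I)$ and a learning rate $w>0$, and put $\kappa=1/(wn)$. The Gibbs posterior is proportional to $\exp\{wS_n(\theta)\}\,d\Pi(\theta)$.

The Gaussian mean-field family consists of the laws $Q_\lambda$ of $m+\sigma\circ Z$, where $Z\sim N(0,I)$. We use the unconstrained parameter $\lambda=(m,\zeta)\in\mathbb R^{2K}$, with $\sigma_k=\log(1+e^{\zeta_k})$. Maximizing the evidence lower bound (ELBO) is the same as minimizing

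$$
\mathcal G(\lambda)=\mathbb E\,\mathcal C_F(m+\sigma\circ Z)+\frac\kappa2\sum_{k=1}^K\left(m_k^2+\sigma_k^2-1-\log\sigma_k^2\right). \tag{1}
$$

The GVP associated with $\lambda$ is

$$
P_\lambda(y)=\int F_\theta(y)\,dQ_\lambda(\theta)=\frac1K\sum_{k=1}^K\Phi\left(\frac{y-m_k}{\sqrt{1+\sigma_k^2}}\right).
$$

## 3. Gibbs Variational Prediction by Local Search

### 3.1 Overview

The criterion (1) is not convex. A local method can be relied upon only to find points of the following kind.

**Definition 1.** For $\epsilon\ge0$, a point $x$ is *$\epsilon$-stationary* for a smooth function $f$ if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\epsilon I$.

Every local minimum is $0$-stationary. We compare such points with two benchmarks. The first is the best member of the class. The second is the best Gaussian location mixture $G*\phi$, where $G$ is any distribution on an interval $[-R,R]$. Define

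$$
\mathcal A_K(F)=\min\left\{K^7\inf_{\nu\in\mathbb R^K}\|F_\nu-F\|_\infty,\ \ \inf_{R,\,G}\ \{R^2+\log(eK)\}^7\left(\|G*\phi-F\|_\infty+\frac1K\right)\right\}. \tag{2}
$$

### 3.2 Accuracy at Every Stationary Point

**Theorem 1.** Let $K\ge1$, $\kappa>0$, $\epsilon\ge0$ and $\mu_F<\infty$. Every $\epsilon$-stationary point $\lambda$ of the variational criterion (1) satisfies

$$
\|P_\lambda-F\|_\infty\le C\mathcal A_K(F)+C(K\mu_F)^C(\epsilon+\kappa)^c .
$$

Because $c$ does not depend on $K$, Theorem 1 yields a polynomial running time. By *perturbed stochastic gradient ascent* on the ELBO we mean the iteration that subtracts from $\lambda$ a fixed multiple of a noisy gradient of (1). This gradient is computed from one draw of $Z$, and independent isotropic Gaussian noise is added to it.

**Corollary 1.** Let $F$ be the empirical distribution of any $n$ real numbers, let $wn\ge1$, and let $\epsilon,\delta\in(0,1)$. Start perturbed stochastic gradient ascent at any $\lambda_0$, with the step size and noise level of Lemma 7. Return the iterate whose GVP is closest to $F$ in Kolmogorov distance. After a number of iterations polynomial in $K$, $1/\epsilon$, $\mathcal G(\lambda_0)$ and $\log(1/\delta)$, the output satisfies the bound of Theorem 1 with probability at least $1-\delta$.

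Theorem 1 is deduced from the corresponding result for the score itself.

**Theorem 2.** Let $K\ge1$, $\epsilon\ge0$ and $\mu_F<\infty$. Every $\epsilon$-stationary point $\theta$ of $\mathcal C_F$ satisfies

$$
\|F_\theta-F\|_\infty\le C\mathcal A_K(F)+CK^{10}\mu_F\,\epsilon^c .
$$

In particular, if $F$ belongs to the class, every critical point that is not a global minimum has a direction of strictly negative curvature.

**Remark 1.** Suppose that the empirical distribution is within $O_p(n^{-1/2})$ of some $F_0$ in Kolmogorov distance, and that $\mu_F=O_p(1)$, as under independent sampling.

- If $F_0$ belongs to the class, then $\mathcal A_K(F)=O_p(K^7n^{-1/2})$.
- If $F_0=G*\phi$ for a compactly supported $G$, and $K=\lceil\sqrt n\rceil$, then $\mathcal A_K(F)=O_p(n^{-1/2}\log^7n)$. Here the true weights and number of components are arbitrary.

Taking $1/\epsilon$ and $w$ to be sufficiently large powers of $nK$ makes the remainder in Theorem 1 smaller than these terms, and the running time stays polynomial. For fixed $w$, the variational part of the remainder is only shown to be $O_p(K^Cn^{-c})$.

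**Remark 2.** Let the forecast at time $t$ be $F_\theta\{(y-a_t)/b_t\}$, where $a_t$ and $b_t>0$ are a given conditional location and scale, for example from a first-stage GARCH model. The results then apply with $F$ the empirical distribution of the $(y_t-a_t)/b_t$, weighted by $b_t$, and with $\kappa=1/(w\sum_tb_t)$.

**Remark 3.** The proof matches the fitted and benchmark locations in increasing order. It then finds a direction that moves fitted locations only towards their partners and has a substantial inner product with the error. Total positivity gives such a direction the right signs; a related use appears in Schiebinger et al. (2018). The difficulty is to bound its size, since Gaussian Gram matrices can be arbitrarily ill conditioned. We do so by comparison with a function built from non-colliding Brownian motions.

## 4. Two Toy Examples

Write $g=(F_\theta-F)*\phi$. The $k$th partial derivative of $\mathcal C_F$ is $-2g(\theta_k)/K$.

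First take $F=F_\nu$ with $\nu=(-R,R,\gamma R)$, where $\gamma$ and $R$ are large. This is the configuration of Jin et al. (2016), whose expected log score has a poor local maximum near $\theta=(0,\gamma R,\gamma R)$. One fitted component covers two true ones, and two fitted components share the third. At this $\theta$, both $g(0)$ and $g(\gamma R)$ tend to $-1/6$ as $R\to\infty$. Every partial derivative of $\mathcal C_F$ therefore tends to $1/9$. The CRPS compares the mass lying to the left of each location, so the effect of a misplaced component does not fade with distance.

Next take $\nu=(-a,a)$ with $a>0$, and $\theta=(0,0)$. The gradient vanishes although the fit is wrong. However, $g'(0)>0$, and separating the two locations lowers the criterion at second order. The curvature condition in Definition 1 therefore cannot be omitted.

## 5. Regression and Time Series Predictives

We now estimate a conditional mean jointly with the error distribution. The forecast of $Y_t$ is $F_\theta(y-x_t'\beta)$. The CRPS update, standard normal prior and mean-field family of Section 2 are applied to $\vartheta=(\beta,\theta)$. Let $\mathcal G_n$ be minus the ELBO divided by $wn$. Write $P_\lambda^{(n)}$, $P_{\Pi_w}^{(n)}$ and $P_0^{(n)}$ for the GVP, the exact Gibbs predictive and the true conditional law of $Y_{n+1}$.

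**Assumption 1.** $Y_t=x_t'\beta_0+U_t$, where $(x_t,U_t)$ is stationary, ergodic and adapted to a filtration $(\mathcal F_t)$. The vector $x_t$ is $\mathcal F_{t-1}$-measurable and has a finite, positive definite covariance matrix. The error $U_t$ is independent of $\mathcal F_{t-1}$ and has law $F_\nu$ for some $\nu\in\mathbb R^K$.

Causal stationary autoregressions with such errors satisfy the assumption. The entries of $\nu$ may coincide, so the model may be singular.

**Theorem 3.** Under Assumption 1, fix $K$ and $w>0$, and let $\epsilon_n\to0$. Then

$$
\sup_\lambda\left[d_{\rm TV}\{P_\lambda^{(n)},P_{\Pi_w}^{(n)}\}+d_{\rm TV}\{P_\lambda^{(n)},P_0^{(n)}\}\right]\to0
$$

in probability, where the supremum is over all $\epsilon_n$-stationary points of $\mathcal G_n$.

For this class, the merging conclusion of Frazier et al. (2021) thus holds at whichever local optimum the algorithm finds.

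## 6. Discussion

The usual reason for replacing the likelihood by a scoring rule is statistical. Our results add a computational reason. In a model where likelihood ascent can require exponentially many random restarts, one run of polynomial length suffices under the CRPS.

The results are restricted to a scalar response and a fitted mixture with equal weights and a known common variance. They do not cover the state-dependent mixtures or the neural networks of Frazier et al. (2021). We have not optimized the exponent $7$, and the constant $c$ that the proof provides is small. Under fixed misspecification, we bound the error at every local optimum but do not claim that all local optima give the same predictive. We leave open the sharp dependence on $K$, and whether the exact CRPS posterior can be sampled in polynomial time.

## Appendix A. Theoretical Results

### A.1 Notation and Basic Identities

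Write $\phi_a=\phi(\cdot-a)$ and $\psi=\phi*\phi$. Let $\langle\cdot,\cdot\rangle$ denote the Lebesgue inner product, so that $\langle f,\phi_a\rangle=(f*\phi)(a)$. With $Y\sim F$ and $g=(F_\theta-F)*\phi$, differentiation gives

$$
\begin{aligned}
\partial_k\mathcal C_F&=-\tfrac2K g(\theta_k)=\tfrac1K\mathbb E\{2\Phi(\theta_k-Y)-1\}-\tfrac1{K^2}\sum_{l\ne k}\left\{2\Phi\left(\tfrac{\theta_k-\theta_l}{\sqrt2}\right)-1\right\},\\
\partial_k\partial_l\mathcal C_F&=\tfrac2{K^2}\psi(\theta_k-\theta_l)\qquad(l\ne k),\\
\partial_k^2\mathcal C_F&=\tfrac2{K^2}\psi(0)-\tfrac2Kg'(\theta_k)=\tfrac2K\mathbb E\phi(\theta_k-Y)-\tfrac2{K^2}\sum_{l\ne k}\psi(\theta_k-\theta_l).
\end{aligned}\tag{3}
$$

Both $|g'|$ and $|g''|$ are at most $\|F_\theta-F\|_\infty\le1$. For standard normal $Z$ we have $2\Phi(x)-1=\mathbb E\operatorname{sgn}(x-Z)$. Since $a\operatorname{sgn}(a-b)\ge|a|-2|b|$, the first line of (3) implies

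$$
\theta_k\,\partial_k\mathcal C_F(\theta)\ge |\theta_k|/K^2-2\mu_F/K. \tag{4}
$$

For a finite set $A\subset\mathbb R$, let $T_A=\operatorname{span}\{\phi_a:a\in A\}$. Let $\mathsf P_A$ be the orthogonal projection onto $T_A$, and put $d_A(y)=\|\phi_y-\mathsf P_A\phi_y\|_2$.

For nondecreasing vectors $\theta$ and $\nu$, let $I_j$ be the open interval between $\theta_j$ and $\nu_j$, and let $s_j=\operatorname{sgn}(\nu_j-\theta_j)$. For weights $\alpha_j\ge0$, put

$$
\Delta_\alpha=\sum_j\alpha_j\{\Phi(\cdot-\theta_j)-\Phi(\cdot-\nu_j)\}=\sum_j\alpha_js_j\int_{I_j}\phi_y\,dy .
$$

The weights $\alpha_j=1/K$ give $\Delta_\alpha=F_\theta-F_\nu$.

### A.2 Preliminary Results: A Descent Direction of Polynomial Size

The first two lemmas hold uniformly over all sets $A$ of $N\ge1$ distinct points. Inequalities like those in Lemma 1(i) are known (Erdélyi, 2006). We give a short proof by ladder operators, which also yields the other parts.

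**Lemma 1.**

(i) Every $\tau\in T_A$ satisfies $\|\tau\|_\infty\le\sqrt N\|\tau\|_2$, $\ \|\tau\|_2\le\sqrt N\|\tau\|_1$ and $\|\tau\|_1\le3N\|\tau\|_2$.

(ii) If $a\in A$ and $y\notin A$, then $d_{A\setminus\{a\}}(y)\le\{1+2N/(y-a)^2\}^{1/2}d_A(y)$.

(iii) Let $y\notin A$. The coefficients of $\mathsf P_A\phi_y$ are positive at the nearest point of $A$ on each side of $y$, and alternate in sign moving outwards. If $a$ is the nearest point to the left of $y$, then $d_A'(y)\le Nd_A(y)/(y-a)$.

**Lemma 2.** There is a bounded function $J$ with $J'\in T_A$ and $\|J'\|_2\le2N^{3/2}$, such that $H=J*\phi$ vanishes exactly on $A$, changes sign at each point of $A$, and satisfies $d_A\le(N+1)^{3/2}|H|$.

The next lemma is the main step.

**Lemma 3.** Let $\theta,\nu\in\mathbb R^p$ be nondecreasing, with $s_j\ne0$ and $\alpha_j>0$ for all $j$. Suppose that $\theta_i\ne\theta_j$ whenever $s_i\ne s_j$. Then there is a function $\tau=\sum_jc_j\phi_{\theta_j}$ with

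$$
s_jc_j\ge0\ \text{ for all }j,\qquad\|\tau\|_1\le1,\qquad\|\Delta_\alpha\|_\infty\le Cp^7\langle\tau,\Delta_\alpha\rangle .
$$

Approximate stationarity also requires control of the coefficients $c_j$. We obtain it from the following test functions.

**Lemma 4.** Let $B\ge e$ and $0<\delta\le1$. Let $\mathcal Z\subset\mathbb R$ be a finite set whose points are at least $1/B$ apart. Let $h$ be entire and real on $\mathbb R$, with $|h(x+iy)|\le Be^{y^2/2}$. Suppose that between each two consecutive points of $\mathcal Z$ there is a marked point at which $|h|\ge1$, and that $h$ alternates in sign along the marked points.

Then, for each $a$ at distance at least $\delta$ from $\mathcal Z$, there is a function $f_0$ with $\|f_0\|_\infty\le B^{C_1}/\delta$ such that $f_0*\phi$ equals $1$ at $a$ and changes sign exactly on $\mathcal Z$. The constant $C_1\ge1$ is absolute.

**Lemma 5.** Let $\theta,\nu\in\mathbb R^K$ be nondecreasing, and let $\theta$ be $\epsilon$-stationary for $\mathcal C_F$. Let $\alpha\ge0$ have at most $p$ nonzero entries, where $p\ge1$, and put $W=1+\sum_j\alpha_j(1+|I_j|)$. Then

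$$
\|F_\theta-F\|_\infty\le Cp^7\left(\|F_\theta-F-\Delta_\alpha\|_\infty+K^2W\epsilon^c\right).
$$

### A.3 Proofs of Lemmas

**Proof of Lemma 1.** Put $\mathsf Lf=xf+f'$, whose adjoint is $\mathsf L^*f=xf-f'$. Then $\mathsf L\phi_a=a\phi_a$. For real $b$, integration by parts gives

$$
\|(\mathsf L-b)f\|_2^2+\|f\|_2^2=\|(x-b)f\|_2^2+\|f'\|_2^2=\|(\mathsf L^*-b)f\|_2^2-\|f\|_2^2. \tag{5}
$$

Take distinct points $a_1,a_2,\dots$ in any order, and let $e_1,e_2,\dots$ be the Gram–Schmidt vectors of the $\phi_{a_j}$. Then $(\mathsf L-a_j)e_j=\sum_{i<j}\ell_{ij}e_i$ for some numbers $\ell_{ij}$. Bessel's inequality and (5) give

$$
\sum_{j>i}\ell_{ij}^2\le\|(\mathsf L^*-a_i)e_i\|_2^2=2+\sum_{k<i}\ell_{ki}^2 .
$$

Summing over $i\le q$ and cancelling common terms leaves $\sum_{i\le q<j}\ell_{ij}^2\le2q$. Consequently

$$
\|(\mathsf L-a_j)e_j\|_2^2\le2(j-1),\qquad\|(x-a_j)e_j\|_2^2+\|e_j'\|_2^2\le2j-1. \tag{6}
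$$

*Part (i).* By (6), $\sum_{j\le N}\|e_j'\|_2^2\le N^2$, so $\|\tau'\|_2\le N\|\tau\|_2$. The first two claims follow from $\|\tau\|_\infty^2\le\|\tau\|_2\|\tau'\|_2$ and $\|\tau\|_2^2\le\|\tau\|_1\|\tau\|_\infty$. Cauchy–Schwarz gives

$$
\|e_j\|_1^2\le\pi\{1+\|(x-a_j)e_j\|_2^2\}\le2\pi j .
$$

These bounds sum to less than $9N^2$, which proves the third claim.

*Part (ii).* Let $e_N$ be the last Gram–Schmidt vector for the points of $A\setminus\{a\}$ followed by $y$. The function $f=(\mathsf L^*-a)e_N$ satisfies $\langle f,\phi_x\rangle=(x-a)\langle e_N,\phi_x\rangle$. Hence $f\perp T_A$, and

$$
|y-a|\,d_{A\setminus\{a\}}(y)=|\langle f,\phi_y\rangle|\le\|f\|_2\,d_A(y).
$$

By (5) and (6), $\|f\|_2^2=(y-a)^2+\|(\mathsf L-y)e_N\|_2^2+2\le(y-a)^2+2N$.

*Part (iii).* Write $r=\phi_y-\mathsf P_A\phi_y=\phi_y-\sum_i\xi_i\phi_{a_i}$ and $f=r*\phi$. The function $f$ vanishes on $A$, and $f(y)=d_A(y)^2>0$. The coefficient vector of $r$ is therefore a positive multiple of a column of the inverse Gram matrix of $A\cup\{y\}$. Lemma 6(ii) gives the stated signs.

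By Lemma 6(iii), the points of $A$ are the only zeros of $f$, and they are simple. It follows that $w_i:=(y-a_i)\xi_if'(a_i)>0$ for each $i$. Since $\langle r',r\rangle=0$,

$$
d_A(y)d_A'(y)=f'(y)=\sum_i\xi_if'(a_i)=\sum_i\frac{w_i}{y-a_i}\le\frac{\sum_iw_i}{y-a}.
$$

Let $\chi=(\mathsf L-y)r=\sum_i(y-a_i)\xi_i\phi_{a_i}$. We have $2r'=\chi-(\mathsf L^*-y)r$. The function $(\mathsf L^*-y)r$ is orthogonal to $T_A$, because $r\perp T_A$ and $\mathsf L$ maps $T_A$ into itself. By (6),

$$
\sum_iw_i=\langle r',\chi\rangle=\tfrac12\|\chi\|_2^2\le Nd_A(y)^2. \qquad\blacksquare
$$

**Proof of Lemma 2.** Define the antisymmetric function

$$
V(b_1,\dots,b_N)=\int_{x_1<\dots<x_N}\det[\phi_{b_i}(x_j)]\,dx,\qquad V(\emptyset)=1 .
$$

By Lemma 6(i), it is positive for increasing arguments. It is the non-collision probability of Karlin and McGregor (1959), and the manipulations below are of the kind used by de Bruijn (1955). Order $A$ as $a_1<\dots<a_N$, and set

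$$
J_A(z)=\frac1{V(A)}\int_{x_1<\dots<x_N}\prod_j\operatorname{sgn}(z-x_j)\,\det[\phi_{a_i}(x_j)]\,dx .
$$

This is an average of $\pm1$-valued functions with $N$ jumps. So $|J_A|\le1$, and its total variation is at most $2N$.

The jump at $x_j$ is $2(-1)^{N-j}$, and moving the $j$th column to the last position cancels this sign. Summing over $j$ and expanding along the last column gives

$$
J_A'=2\sum_i(-1)^{N-i}\frac{V(A\setminus\{a_i\})}{V(A)}\phi_{a_i}. \tag{7}
$$

Lemma 1(i) now gives $\|J_A'\|_2\le2N^{3/2}$.

Expanding the determinant in $V(a_1,\dots,a_N,y)$ along its last row shows that

$$
H(y)=\langle J_A,\phi_y\rangle=V(a_1,\dots,a_N,y)/V(A).
$$

This proves the claims about zeros and signs. Finally, let $y\notin A$ and apply (7) to $A\cup\{y\}$. The coefficient of $\phi_y$ in $J'_{A\cup\{y\}}$ has modulus $2/|H(y)|$. Therefore $2d_A(y)/|H(y)|\le\|J'_{A\cup\{y\}}\|_2\le2(N+1)^{3/2}$. $\blacksquare$

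**Proof of Lemma 3.** Write $\Delta=\Delta_\alpha$, and put

$$
\mathcal K=\Big\{\sum_jc_j\phi_{\theta_j}:s_jc_j\ge0\Big\},\qquad\Gamma=\max\{\langle\tau,\Delta\rangle:\tau\in\mathcal K,\ \|\tau\|_2\le1\}.
$$

By Lemma 1(i), it suffices to prove $\|\Delta\|_\infty\le Cp^6\Gamma$.

Divide the indices into *blocks*, that is, maximal runs on which $s_j$ is constant. Let there be $N$ blocks, with alternating signs $\omega_1,\dots,\omega_N$. For $i<j$,

$$
\begin{aligned}
(s_i,s_j)=(+,-)&\implies\theta_i<\nu_i\le\nu_j<\theta_j,\\
(s_i,s_j)=(-,+)&\implies\nu_i<\theta_i<\theta_j<\nu_j .
\end{aligned}\tag{8}
$$

Thus all intervals of one block lie to the left of all intervals of the next. Let $D_l=\sum_i\alpha_i\mathbb 1_{I_i}$, with the sum taken over block $l$. Then $\Delta=\sum_l\omega_lD_l*\phi$.

Fix an index $j$, and let $k$ be its block. Put $a_k=\theta_j$. For $l>k$ let $a_l$ be the smallest $\theta_i$ in block $l$, and for $l<k$ let it be the largest. Write $A=\{a_1<\dots<a_N\}$; this set depends on $j$.

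*Part 1: We show that*

$$
\alpha_j\,d_A(y)\le Cp^3\Gamma\qquad\text{for every }y\in I_j. \tag{9}
$$

Fix $y\in I_j$, and attach a measure $\Lambda_l$ to each block as follows.

- $\Lambda_k$ is Lebesgue measure on the interval between $a_k$ and $y$.
- For $l>k$, $\Lambda_l$ is the unit mass at $a_l$ if $\omega_l=+$. It has density $D_l(x)\mathbb 1(x<a_l)$ if $\omega_l=-$.
- For $l<k$, $\Lambda_l$ is the unit mass at $a_l$ if $\omega_l=-$. It has density $D_l(x)\mathbb 1(x>a_l)$ if $\omega_l=+$.

These measures are nonzero and ordered. Lemma 6(ii) therefore applies to the matrix $M_{li}=\int\psi(x-a_i)\,d\Lambda_l(x)$, and gives $\omega_i(M^{-1})_{il}\,\omega_l>0$.

Take $J$ and $H$ from Lemma 2, with the sign chosen so that $H$ has sign $\omega_l$ just to the right of $a_l$. By (8), each density above is a positive combination of indicators of intervals that have one endpoint at $a_l$ and contain no point of $A$. If $x$ is the other endpoint, the integral of $\omega_lH'$ over that interval is $|H(x)|$. Also $\omega_lH'(a_l)\ge0$. Hence

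$$
\gamma_l:=\omega_l\int H'\,d\Lambda_l\ge0\quad\text{for all }l,\qquad\gamma_k=|H(y)| .
$$

Write $J'=\sum_ib_i\phi_{a_i}$, so that $(Mb)_l=\omega_l\gamma_l$. Define

$$
c_i=(M^{-1})_{ik}\,\omega_k\gamma_k,\qquad\tau=\sum_ic_i\phi_{a_i},\qquad v=\tau*\phi .
$$

The signs of $M^{-1}$ give

$$
0<\omega_ic_i\le\omega_ib_i\quad\text{for all }i. \tag{10}
$$

In particular, $\tau\in\mathcal K$.

For $l\ne k$ we have $\int v\,d\Lambda_l=0$. So $v$ has a zero $z_l$, which either equals $a_l$ or lies in the interior of the interval supporting $\Lambda_l$. These $N-1$ zeros are distinct. By Lemma 6(iii), they are simple and there are no others.

Since $\int v\,d\Lambda_k=\omega_k\gamma_k$, it follows that $\omega_kv\ge0$ on the closed convex hull of the intervals of block $k$. For $l>k$, it follows that $\omega_lv\ge0$ from $a_l$ to the right end of block $l$. The part of that block to the left of $a_l$ is either empty or contributes $\int v\,d\Lambda_l=0$ to $\int D_lv$. The case $l<k$ is symmetric. We conclude that

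$$
\langle\tau,\Delta\rangle=\sum_l\omega_l\int D_lv\ge\alpha_j|H(y)|,\qquad\omega_iv(a_i)\ge0\quad\text{for all }i .
$$

The second conclusion turns the coefficient comparison (10) into a comparison of norms:

$$
\|\tau\|_2^2=\sum_ic_iv(a_i)\le\sum_ib_iv(a_i)=\langle J',\tau\rangle .
$$

Thus $\|\tau\|_2\le\|J'\|_2\le2N^{3/2}$, and so $\alpha_j|H(y)|\le2N^{3/2}\Gamma$. The last assertion of Lemma 2 gives (9).

*Part 2: Long intervals.* Suppose that $|I_j|>2p$. The midpoint $y$ of $I_j$ is at distance more than $p$ from $A$. Repeated use of Lemma 1(ii) gives

$$
d_A(y)\ge(1+2/p)^{-p/2}\|\phi\|_2\ge\|\phi\|_2/e .
$$

By (9), $\alpha_j\le Cp^3\Gamma$. The part $\Delta^{\rm long}$ of $\Delta$ that comes from all such intervals therefore has $\|\Delta^{\rm long}\|_\infty\le Cp^4\Gamma$.

*Part 3: Short intervals.* Suppose that $b:=|I_j|\le2p$. By reflection and translation, assume that $s_j=+$ and $I_j=(0,b)$. Put $A'=A\setminus\{a_{k+1}\}$, or $A'=A$ if $k=N$. The neighbours of any $y\in I_j$ in $A'$ belong to positive blocks. Lemma 1(iii) thus gives $\mathsf P_{A'}\phi_y\in\mathcal K$. We claim that

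$$
\int_{I_j}d_{A'}(y)\,dy\le Cp\,\sup_{I_j}d_A. \tag{11}
$$

This is immediate if $k=N$. Otherwise $a_{k+1}>b$. By Lemma 1(iii), $d_{A'}(y)/y^p$ is nonincreasing on $I_j$. With $\rho=p/(p+1)$, this fact and Lemma 1(ii) give

$$
d_{A'}(y)\le e\,d_{A'}(\rho y)\le e\left(1+\frac{\sqrt{2p}}{b-\rho y}\right)\sup_{I_j}d_A .
$$

The term in parentheses integrates to at most $b+2\sqrt{2p}\log(p+1)\le Cp$, which proves (11).

*Part 4: Conclusion.* In each short interval, replace $\phi_y$ by $\mathsf P_{A'}\phi_y$. This gives $\Delta=\tau_0+r+\Delta^{\rm long}$ with $\tau_0\in\mathcal K$. By (9) and (11), $\|r\|_2\le Cp^5\Gamma$. Applying Lemma 1(i) to each residual $\phi_y-\mathsf P_{A'}\phi_y$ before integrating gives $\|r\|_\infty\le Cp^{11/2}\Gamma$. Moreover,

$$
\|\tau_0\|_2^2=\langle\tau_0,\Delta-r-\Delta^{\rm long}\rangle\le\|\tau_0\|_2\left(\Gamma+\|r\|_2+3p\|\Delta^{\rm long}\|_\infty\right).
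$$

Hence $\|\tau_0\|_\infty\le\sqrt p\,\|\tau_0\|_2\le Cp^{11/2}\Gamma$. Adding the three bounds completes the proof. $\blacksquare$

**Proof of Lemma 4.** Translate so that $a=0$, and put $\ell=\log B$. At any marked point $y_0$, Jensen's formula gives

$$
\prod_{h(\zeta)=0}\max\{1,r/|\zeta-y_0|\}\le Be^{r^2/2}\qquad(r>0). \tag{12}
$$

Taking $r=e\sqrt\ell$ shows that at most $5\ell$ zeros lie within $\sqrt\ell$ of $y_0$. Any $q$ consecutive points of $\mathcal Z$ enclose $q-1$ marked points, and hence at least $q-2$ zeros. So an interval of length $\sqrt\ell$ contains at most $7\ell$ points of $\mathcal Z$. With $r_0=113\sqrt\ell$, and with $z$ ranging over $\mathcal Z$, it follows that

$$
\#\{z:|z|\le r_0\}\le14\,r_0\sqrt\ell,\qquad\sum_{|z|>r_0}z^{-2}\le\tfrac18 .
$$

We next bound $\prod_{|z|\le r_0}r_0/|z|$. Consider one side of the origin, and let $y_0$ be the marked point between the first two points of $\mathcal Z$ on that side. For $q\ge3$, the $q$th point lies beyond the $(q-2)$th zero after $y_0$. By (12), the factors with $q\ge3$ contribute at most $Be^{r_0^2/2}$ on each side. At most four factors remain. All have $|z|\ge\delta$, and all but at most one have $|z|\ge1/(2B)$. The whole product is therefore at most $B^C/\delta$.

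Define

$$
f(x)=e^{-x^2/4}\prod_{|z|\le r_0}\left(1-\frac xz\right)\prod_{|z|>r_0}\left(1-\frac xz\right)e^{x/z}.
$$

Then $f(0)=1$, and $f$ changes sign exactly on $\mathcal Z$. For complex $x$ of modulus $r$, the first product has modulus at most

$$
B^C\delta^{-1}(1+r/r_0)^{14r_0\sqrt\ell}\le B^C\delta^{-1}e^{14r\sqrt\ell}\le B^C\delta^{-1}e^{r^2/16}.
$$

The second has modulus at most $e^{r^2/16}$, because $|(1-u)e^u|\le e^{|u|^2/2}$ for complex $u$. Hence $|f(x+iy)|\le B^C\delta^{-1}e^{3y^2/8}$ for real $x$ and $y$.

Let $Z,Z'$ be independent standard normal variables, and put $f_0(x)=\mathbb Ef(x+iZ)$. This function is real and is bounded by $2B^C/\delta$. By rotational invariance and the mean value property, $(f_0*\phi)(x)=\mathbb Ef(x+Z'+iZ)=f(x)$. $\blacksquare$

**Proof of Lemma 5.** It suffices to treat $0<\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$. For larger $\epsilon$ the bound is trivial, and the case $\epsilon=0$ follows by taking a limit. Put $\delta=\sqrt\epsilon$ and $B=\epsilon^{-1/(4C_1)}$. Choose $\epsilon_0$ so that $B\ge e$ and $\delta\le1/(4B)$.

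*Part 1: Thinning the weights.* Among nonnegative vectors whose support lies in that of $\alpha$, let $\alpha'$ minimize

$$
\tfrac12\|\Delta_\alpha-\Delta_{\alpha'}\|_2^2+\frac{2W}{B^2}\sum_j\alpha_j'(1+|I_j|).
$$

Comparison with $\alpha'=\alpha$ gives $\sum_j\alpha_j'\le W$ and $\|\Delta_\alpha-\Delta_{\alpha'}\|_2\le2W/B$. The difference $\Delta_\alpha-\Delta_{\alpha'}$ is $W$-Lipschitz, so

$$
\|\Delta_\alpha-\Delta_{\alpha'}\|_\infty\le2WB^{-2/3}. \tag{13}
$$

Let $S$ be the support of $\alpha'$. If $S$ is empty, (13) proves the lemma. Otherwise put

$$
h=\frac{B^2}{2W}(\Delta_\alpha-\Delta_{\alpha'})*\phi .
$$

By Cauchy–Schwarz, $|h(x+iy)|\le Be^{y^2/2}$, and $|h'|\le B$ on $\mathbb R$. For $j\in S$, the first-order condition reads $s_j\int_{I_j}h=1+|I_j|$. Hence $|I_j|\ge1/B$, and some $y_j\in I_j$ has $s_jh(y_j)\ge1$.

*Part 2: Separating opposite signs.* For each pair of consecutive indices $i<j$ of $S$ with opposite signs, define a boundary point

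$$
z=\begin{cases}(y_i+y_j)/2,&(s_i,s_j)=(+,-),\\(\theta_i+\theta_j)/2,&(s_i,s_j)=(-,+).\end{cases}
$$

In the first case $y_j-y_i\ge2/B$, so $z$ is at distance at least $1/B$ from every $\theta_k$ with $k\in S$. The two cases alternate. Consecutive boundary points are therefore at least $1/B$ apart. They enclose one of the points $y_i,y_j$ used in the first case, and $h$ has there the sign of the block between them. So $h$ and the set $\mathcal Z$ of boundary points satisfy the hypotheses of Lemma 4.

For $k\in S$, put $\tilde\theta_k=z+s_k\delta$ if $|\theta_k-z|<\delta$ for some $z\in\mathcal Z$. Otherwise put $\tilde\theta_k=\theta_k$. This preserves the order of the locations and the signs $s_k$. Every $\tilde\theta_k$ is at distance at least $\delta$ from $\mathcal Z$, and the points of $\mathcal Z$ separate consecutive blocks. We claim that

$$
s_k\,g(\tilde\theta_k)\le CK\epsilon\qquad(k\in S). \tag{14}
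$$

By (3), $|g(\theta_k)|\le K\epsilon/2$, which covers the locations that have not moved. If $\theta_k$ has moved, then $z$ is the midpoint of two locations with $0\le\theta_j-\theta_i<2\delta$. Apply the Hessian to the difference of the $i$th and $j$th coordinate vectors. By (3),

$$
g'(\theta_i)+g'(\theta_j)\le K\epsilon+\tfrac2K\{\psi(0)-\psi(\theta_j-\theta_i)\}\le CK\epsilon .
$$

Since $|g''|\le1$, we have $g'\le CK\delta$ on $[z-\delta,z+\delta]$. The location moved by at most $\delta$ in the direction $s_k$, and $\delta^2=\epsilon$. This proves (14).

*Part 3: Conclusion.* Let $\tilde\Delta$ be formed from $(\tilde\theta_k,\nu_k,\alpha_k')_{k\in S}$. By (13),

$$
E:=\|F_\theta-F-\tilde\Delta\|_\infty\le\|F_\theta-F-\Delta_\alpha\|_\infty+2WB^{-2/3}+W\delta .
$$

Lemma 3 supplies a function $\tau=\sum_{k\in S}c_k\phi_{\tilde\theta_k}$ for $\tilde\Delta$. Apply Lemma 4 with $a=\tilde\theta_j$. All nonzero terms of $\langle\tau,f_0\rangle=\sum_kc_k(f_0*\phi)(\tilde\theta_k)$ have the same sign. Therefore $|c_j|\le\|f_0\|_\infty\le B^{C_1}/\delta=\epsilon^{-3/4}$. By (14),

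$$
\langle\tau,F_\theta-F\rangle=\sum_{k\in S}c_kg(\tilde\theta_k)\le CK^2\epsilon^{1/4}.
$$

It follows that

$$
\|F_\theta-F\|_\infty\le E+Cp^7\langle\tau,\tilde\Delta\rangle\le E+Cp^7\left(E+CK^2\epsilon^{1/4}\right).
$$

This is the assertion, with $c=1/(6C_1)$. $\blacksquare$

### A.4 Proofs of the Theorems

Theorem 2 is used in the other proofs, so we begin with it.

**Proof of Theorem 2.** The bound is trivial unless $\epsilon\le1/(2K^2)$. In that case (4) gives $|\theta_k|\le4K\mu_F$ for all $k$. By symmetry, we may take $\theta$ to be nondecreasing.

*First benchmark.* Let $\nu$ be nondecreasing. We may assume that $\|F_\nu-F\|_\infty\le1/(4K)$, since otherwise the bound is trivial. Then $F$ has mass at least $1/(4K)$ on each of $(-\infty,\nu_1]$ and $[\nu_K,\infty)$. Markov's inequality gives $|\nu_k|\le4K\mu_F$. Apply Lemma 5 with $\alpha_j=1/K$ and $p=K$. Here $W\le CK\mu_F$ and $F_\theta-F-\Delta_\alpha=F_\nu-F$, which gives the bound.

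*Second benchmark.* Fix $R$ and $G$, and put

$$
\eta=\|G*\phi-F\|_\infty+1/K,\qquad R_1=R+2\sqrt{\log(eK)} .
$$

We may assume that $\{R^2+\log(eK)\}^7\le K$. Let $\nu_k$ be the $(k-\frac12)/K$ quantile of $G$, so that $\|F_\nu-F\|_\infty\le\eta$.

Suppose that $q\ge1$ of the fitted locations exceed $R_1$, and let $\theta_k$ be the smallest of them. Then

$$
\frac q{2K}\le1-(F_\theta*\phi)(\theta_k)\le|g(\theta_k)|+\eta+\Phi\left(-\frac{R_1-R}{\sqrt2}\right)\le3\eta .
$$

The same holds to the left of $-R_1$. Put $\alpha_j^0=K^{-1}\mathbb 1(|\theta_j|\le R_1)$. We obtain $\|F_\theta-F-\Delta_{\alpha^0}\|_\infty\le13\eta$.

We now reduce the support by moment matching, as in Ghosal and van der Vaart (2001). Let $p=\lceil e^2R_1^2\rceil$. By Carathéodory's theorem for cones, some $\alpha\ge0$, supported on at most $p$ of the retained indices, gives the same value as $\alpha^0$ to

$$
\sum_j\alpha_j\left(1,\ \theta_j-\nu_j,\ \dots,\ \theta_j^{p-1}-\nu_j^{p-1}\right).
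$$

Fourier inversion gives $\|\phi^{(r)}\|_\infty\le\sqrt{r!}$. On $[-R_1,R_1]$, the function $y\mapsto\Phi(z-y)$ therefore differs from its Taylor polynomial of degree $p-1$ at zero by at most

$$
R_1^p/\sqrt{p!}\le(eR_1^2/p)^{p/2}\le1/K,
$$

uniformly in $z$. Hence $\|\Delta_\alpha-\Delta_{\alpha^0}\|_\infty\le4/K$. Lemma 5, with $p\le C\{R^2+\log(eK)\}$ and $W\le2+2R_1\le CK$, completes the proof. $\blacksquare$

**Proof of Theorem 1.** The bound is trivial unless $\epsilon+\kappa\le1/(6K^2)$. Write $\theta=m+\sigma\circ Z$ and $\mathsf H=\mathbb E\nabla^2\mathcal C_F(\theta)$.

*Part 1: Stationary points are bounded.* Since $d\sigma_k/d\zeta_k=1-e^{-\sigma_k}$, we have $|\sigma_k\partial_{\sigma_k}\mathcal G|\le(1+\sigma_k)\epsilon$. Using (4) and $\mathbb E|\theta_k|\ge(|m_k|+\sigma_k)/3$,

$$
\epsilon(1+|m_k|+\sigma_k)\ge(m_k\partial_{m_k}+\sigma_k\partial_{\sigma_k})\mathcal G\ge\frac{|m_k|+\sigma_k}{3K^2}-\frac{2\mu_F}K-\kappa .
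$$

Thus $|m_k|+\sigma_k\le M:=13K\mu_F$. Gaussian integration by parts gives $\sigma_k\partial_{\sigma_k}\mathcal G=\sigma_k^2\mathsf H_{kk}+\kappa(\sigma_k^2-1)$. With $\epsilon_1=2\sqrt KM(\epsilon+\kappa)$, it follows that

$$
\|\mathbb E\nabla\mathcal C_F(\theta)\|\le\epsilon_1,\qquad\mathsf H\succeq-\epsilon_1I,\qquad\sigma_k^2\mathsf H_{kk}\le\epsilon_1. \tag{15}
$$

We may assume that $\epsilon_1\le1$.

*Part 2: The mean is approximately stationary.* Call $k$ *wide* if $\sigma_k>\epsilon_1^{1/4}$. For wide $k$, (15) gives $\mathsf H_{kk}\le\epsilon_1^{1/2}$. Since $\mathsf H_{ll}\le1$, the $2\times2$ minors of $\mathsf H+\epsilon_1I$ give $\mathsf H_{kl}\le2\epsilon_1^{1/4}$ for $l\ne k$. By (3),

$$
\mathbb E\phi(\theta_k-Y)+\max_{l\ne k}\mathbb E\psi(\theta_k-\theta_l)\le CK^2\epsilon_1^{1/4}\qquad(k\text{ wide}). \tag{16}
$$

Let $\phi^{[v]}$ and $\Phi^{[v]}$ be the $N(0,v)$ density and distribution function. For $1\le v'\le v$, we have pointwise

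$$
|\Phi^{[v]}-\Phi^{[v']}|+|\phi^{[v]}-\phi^{[v']}|\le C\min\{v-v',\ \sqrt v\,\phi^{[v]}\}.
$$

Averaging the last expression in each line of (3) over $Q_\lambda$ replaces $\theta$ by $m$, and replaces the variances $1$ and $2$ by $1+\sigma_k^2$ and $2+\sigma_k^2+\sigma_l^2$. For terms that involve a wide index, use the second bound in the minimum together with (16). For all other terms, use the first. Each entry of the averaged gradient and Hessian then differs from its value at $m$ by at most $CK^2M\epsilon_1^{1/4}$.

Hence $m$ is $\epsilon_2$-stationary for $\mathcal C_F$, where $\epsilon_2=CK^3M\epsilon_1^{1/4}$. We take this constant sufficiently large, and may assume that $\epsilon_2\le1$.

*Part 3: Comparison of $P_\lambda$ and $F_m$.* The indices that are not wide contribute at most $\epsilon_1^{1/4}$ to $|P_\lambda(z)-F_m(z)|$. A wide index contributes at most $E_k(z)/K$, where

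$$
E_k(z)=\exp\left\{-\frac{(z-m_k)^2}{2(1+\sigma_k^2)}\right\}.
$$

For distinct wide $k$ and $l$, (16) gives

$$
E_k(z)E_l(z)\le\exp\left\{-\frac{(m_k-m_l)^2}{2(2+\sigma_k^2+\sigma_l^2)}\right\}\le CM\,\mathbb E\psi(\theta_k-\theta_l)\le\epsilon_2 .
$$

So at each $z$, at most one $E_k(z)$ exceeds $\sqrt{\epsilon_2}$. The wide indices together contribute at most $1/K+\sqrt{\epsilon_2}$.

If a wide index $k$ exists, then (16) also gives $\mathbb E\phi(m_k-Y)\le\epsilon_2$. With $g=(F_m-F)*\phi$, we then have

$$
\|F_m-F\|_\infty\ge g'(m_k)\ge\psi(0)/K-\epsilon_2 .
$$

In either case, $\|P_\lambda-F\|_\infty\le C\|F_m-F\|_\infty+C\sqrt{\epsilon_2}$. Theorem 2, applied at $m$, completes the proof. $\blacksquare$

**Proof of Corollary 1.** By (3), the partial derivatives of $\mathcal C_F$ of orders one to three are bounded by an absolute constant. So are the derivatives of $\sigma_k$ and $\log\sigma_k$ with respect to $\zeta_k$ of orders one to three, and those of $\sigma_k^2$ of orders two and three. Since $\kappa\le1$, the gradient and Hessian of $\mathcal G$ are Lipschitz with constants at most $CK^C$.

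The one-draw gradient is unbiased, and its error has norm at most $C(\sqrt K+\|Z\|)$. Also $\mathcal G\ge0$. By Lemma 7, with probability at least $1-\delta$ some iterate is $\epsilon$-stationary. Theorem 1 applies to that iterate, and the output is at least as close to $F$. $\blacksquare$

**Proof of Theorem 3.** Put $\mathcal L_n=-S_n/n$ and $\mathcal L=\mathbb E\mathcal L_n$. Let $\Theta_0$ consist of the points $(\beta_0,\theta)$ with $\theta$ a permutation of $\nu$.

Apply (4) with $F$ the unit mass at $Y_t$, at the locations $\theta_k+x_t'\beta$. Summing over $k$ and averaging over $t$ gives

$$
\vartheta'\nabla\mathcal L_n(\vartheta)\ge\frac1{K^2n}\sum_{t,k}|\theta_k+x_t'\beta|-\frac2n\sum_t(1+|Y_t|).
$$

The first term is a seminorm in $\vartheta$. By Assumption 1, it converges almost surely to a norm, uniformly on the unit sphere. Thus there are $a,b>0$ such that, almost surely and for all large $n$,

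$$
\vartheta'\nabla\mathcal L_n(\vartheta)\ge a\|\vartheta\|-b\qquad\text{for all }\vartheta. \tag{17}
$$

As in Part 1 of the proof of Theorem 1, now summing over all coordinates, (17) confines $(m,\sigma)$ at every $\epsilon_n$-stationary point to a fixed bounded set.

The first two derivatives of the $t$th summand of $\mathcal L_n$ are continuous and bounded by a constant times $1+\|x_t\|^2$. By the uniform ergodic theorem, the $Q_\lambda$-averages of $\nabla\mathcal L_n$ and $\nabla^2\mathcal L_n$ converge almost surely, uniformly over bounded $(m,\sigma)$ with $\sigma\ge0$. Any limit point of stationary points therefore satisfies

$$
\mathbb E\nabla\mathcal L(m+\sigma\circ Z)=0,\qquad\mathsf H:=\mathbb E\nabla^2\mathcal L(m+\sigma\circ Z)\succeq0,\qquad\sigma_i^2\mathsf H_{ii}=0 .
$$

Every $\mathsf H_{ii}$ is positive. For a regression coefficient, (3) shows that it is an average of $2x_{t,i}^2\phi(\theta_k+x_t'\beta-Y_t)$. The same argument covers the location when $K=1$. When $K\ge2$, the row of each location has a positive off-diagonal entry, so its diagonal entry cannot vanish. Hence $\sigma=0$, and $m=(\beta,\theta)$ is $0$-stationary for $\mathcal L$.

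Fix this $\theta$, and put $\rho(u)=\mathcal C_{F_\nu}(\theta+u\mathbf 1)$. By (3) and (4), $\rho$ is strictly convex and has a minimum. Up to a constant,

$$
\mathcal L(\tilde\beta,\theta+u\mathbf 1)=\mathbb E\rho\{u+x_t'(\tilde\beta-\beta_0)\}.
$$

This function is convex in $(\tilde\beta,u)$, so its critical point $(\beta,0)$ is a global minimum. Thus $x_t'(\beta-\beta_0)$ equals the minimizer of $\rho$ almost surely, which forces $\beta=\beta_0$. Now $\theta$ is $0$-stationary for $\mathcal C_{F_\nu}$, and Theorem 2 gives $F_\theta=F_\nu$. Hence $m\in\Theta_0$. We conclude that $Q_\lambda$ concentrates on $\Theta_0$ almost surely, uniformly over the $\epsilon_n$-stationary points.

The same argument shows that all minimizers of $\mathcal L$ lie in $\Theta_0$. Almost surely, $\mathcal L_n\to\mathcal L$ locally uniformly, and by (17), $\mathcal L_n$ increases along rays outside a fixed ball. Given a neighbourhood of $\Theta_0$, there is therefore a $\gamma>0$ such that, for large $n$, $\mathcal L_n\ge\min\mathcal L+2\gamma$ outside the neighbourhood and $\mathcal L_n\le\min\mathcal L+\gamma$ on a fixed small ball. The Gibbs posterior mass outside the neighbourhood is thus $O(e^{-wn\gamma})$.

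Finally, the total variation distance between the forecast at $\vartheta$ and $P_0^{(n)}$ is at most

$$
\min\{1,(1+\|x_{n+1}\|)\operatorname{dist}(\vartheta,\Theta_0)\}.
$$

Since $x_{n+1}=O_p(1)$, the theorem follows from convexity of total variation and the triangle inequality. $\blacksquare$

### A.5 Results Used from the Literature

**Lemma 6** (Karlin, 1968). Let $a_1<\dots<a_N$.

(i) If $x_1<\dots<x_N$, then $\det[\phi(x_j-a_i)]>0$. The same holds with $\psi$ in place of $\phi$.

(ii) Let $\Lambda_1,\dots,\Lambda_N$ be nonzero finite positive measures whose product is concentrated on $\{x_1<\dots<x_N\}$. Then $M_{li}=\int\psi(x-a_i)\,d\Lambda_l(x)$ defines an invertible matrix, and $(-1)^{i+l}(M^{-1})_{il}>0$.

(iii) A nonzero linear combination of $\psi(\cdot-a_1),\dots,\psi(\cdot-a_N)$ has at most $N-1$ real zeros, counted with multiplicity.

Part (ii) follows from (i) by integrating each minor and using Cramer's rule.

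**Lemma 7** (a consequence of the perturbed stochastic gradient theorem of Jin et al., 2021). Let $f\ge0$ on $\mathbb R^d$ have $L$-Lipschitz gradient and Hessian, with $L\ge1$. Suppose that unbiased gradient estimates are available whose errors exceed $r$ in norm with probability at most $2e^{-r^2/(2L^2)}$, for every $r>0$. For $\epsilon,\delta\in(0,1)$, there are a step size and a level of added isotropic Gaussian noise for which stochastic gradient descent from $x_0$ visits an $\epsilon$-stationary point with probability at least $1-\delta$. The number of iterations needed is polynomial in $d$, $L$, $1/\epsilon$, $f(x_0)$ and $\log(1/\delta)$.
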